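# Sharp canonical rank bounds for the stochastic Galerkin tensor of a log-normal coefficient

Claude

*Autonomous unpublished manuscript*

We study low-rank approximations of the coefficient tensor that generates the stochastic Galerkin matrix of a diffusion equation with log-normal conductivity. Espig, Hackbusch, Litvinenko, Matthies and Wähnert approximated this tensor by quadrature. We show that projecting the Gaussian exponent onto piecewise polynomials first gives a higher order of convergence.

Let the exponent have a Matérn covariance of smoothness $\nu$ on a regular domain in $\mathbb R^d$, and let $M$ Karhunen–Loève terms of the conductivity be retained. Errors are measured in the Frobenius norm, in the worst case over the number of random variables and the Hermite degrees. For canonical ranks $R\ge M^{1+2\nu/d}$, the best error has the exact order $M^{1/2}R^{-1/2-2\nu/d}$. No quadrature rule with $R$ nodes achieves a better order than $R^{-1/2-\nu/d}$. If the worst case is also taken over $M$, the best error is asymptotically equal to the error of the $R$-term Karhunen–Loève expansion.

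**Keywords:** canonical tensor format, stochastic Galerkin matrix, log-normal random field, Matérn covariance, lower rank bounds

**AMS Subject Classifications:** 65N30, 35R60, 15A69, 41A25

## 1 Introduction

Consider the random boundary value problem
$$-\operatorname{div}(\kappa\nabla u)=f\ \text{ in }\operatorname{int}D,\qquad u=0\ \text{ on }\partial D .$$
The following hypothesis is in force throughout.

**Assumption 1.** *The set $D\subset\mathbb R^d$ is compact and nonempty, $|\partial D|=0$, and $|D\cap B(x,\rho)|\ge c\rho^d$ for $x\in D$ and $0<\rho\le1$. We have $\kappa=\exp\gamma$, where $\gamma$ is a Gaussian field with continuous mean and continuous covariance $\Gamma_\gamma$.*

Closures of bounded Lipschitz domains and finite unions of cuboids are admissible. The mean $m=\mathbb E\kappa$ is continuous and positive, and the covariance of $\kappa$ is
$$\Gamma_\kappa(x,y)=m(x)m(y)\big(e^{\Gamma_\gamma(x,y)}-1\big).$$
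Let $(\lambda_l,\kappa_l)$ and $(\lambda_k',\gamma_k)$ be the $L^2(D)$-orthonormal eigenpairs of $\Gamma_\kappa$ and $\Gamma_\gamma$, in nonincreasing order. Only positive eigenvalues are used. The centred exponent is
$$g(x)=\gamma(x)-\mathbb E\gamma(x)=\sum_k\sqrt{\lambda_k'}\,\gamma_k(x)\,\theta_k$$
with independent standard normal variables $\theta_k$.

Discretise with the variables $\theta_1,\dots,\theta_K$, Hermite degrees $\boldsymbol p=(p_1,\dots,p_K)$, and $M$ eigenfunctions $\kappa_l$. As shown in [6], the stiffness matrix is
$$\mathbf K=\boldsymbol\Delta_0\otimes\boldsymbol K_0+\sum_{l=1}^M\sum_{0\le\iota_k\le2p_k}\xi_l^{(\boldsymbol\iota)}\Big(\bigotimes_{k=1}^K\boldsymbol\Delta_{\iota_k}\Big)\otimes\boldsymbol K_l .$$
Here the $\boldsymbol\Delta$ are matrices of triple products of normalised Hermite polynomials, the $\boldsymbol K_l$ are deterministic stiffness matrices, and
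$$\xi_l^{(\boldsymbol\iota)}=\int_D m\,\kappa_l\Bigg[\prod_{k=1}^K\frac{(\sqrt{\lambda_k'}\,\gamma_k)^{\iota_k}}{\sqrt{\iota_k!}}-\delta_{0\boldsymbol\iota}\Bigg]dx. \tag{1}$$
Replacing $\boldsymbol\xi$ by a tensor of canonical rank $R$ yields a matrix of canonical rank at most $R+1$. We therefore study
$$e_R(M)=\sup_{K,\boldsymbol p}\ \inf_{\operatorname{rank}\boldsymbol\eta\le R}\|\boldsymbol\xi-\boldsymbol\eta\|_F,\qquad e_R(\infty)=\sup_M e_R(M).$$

The main theorem of [6, Theorem 3.1] applies a quadrature rule with $R$ nodes and error functional $\mathcal E$ to (1). The result has rank at most $R+1$ and satisfies
$$\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\le\sum_{l=1}^M(\mathcal E\otimes\mathcal E)\big([\kappa_l\otimes\kappa_l]\,\Gamma_\kappa\big). \tag{2}$$
The recompression experiments in [6] indicate that these ranks are too large. Our aim is to find the true ranks for fields of finite smoothness.

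For $a,b,\nu>0$ and $s=\nu+d/2$, the Matérn kernel is
$$k_\nu(x,y)=\int_{\mathbb R^d}e^{i\zeta\cdot(x-y)}\varrho(\zeta)\,d\zeta,\qquad \varrho(\zeta)=b\,(a^2+|\zeta|^2)^{-s}.$$

**Assumption 2.** *For some $a,b,\nu>0$, the kernel $k_\nu-\Gamma_\gamma$ is positive semidefinite on $D$.*

This requires neither stationarity of $\gamma$ nor smoothness of $m$. We prove the following.

1. Under Assumption 2, an explicit approximation gives $e_R(M)=O(R^{-1/2-2\nu/d})$ for every fixed $M$ (Theorem 3.1).
2. If $\Gamma_\gamma=k_\nu$, then $e_R(M)\asymp M^{1/2}R^{-1/2-2\nu/d}$ uniformly for $R\ge M^{1+2\nu/d}$. The lower bound holds for all tensors of rank $R$, whenever $R\ge M$ (Theorem 3.4).
3. If $\Gamma_\gamma=k_\nu$, the right-hand side of (2) is at least $cR^{-1-2\nu/d}$ for every quadrature rule (Proposition 4.2). So the order in 1 is out of reach for any choice of nodes and weights.
4. If $\Gamma_\gamma=k_\nu$, then $e_R(\infty)^2\sim\sum_{l>R}\lambda_l$, with an explicit leading term (Theorem 4.3).

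Later work on this tensor has mainly used the tensor train format. It includes cross approximation [2], adaptive Galerkin methods [5], and the computation of exponentials in tensor networks [4]. We know of no matching upper and lower rank bounds in that literature. The strongest a priori bound we know comes from combining [6] with the volume sampling theorem of Belhadji, Bardenet and Chainais [1]. We recall it as Proposition 4.1. It is also subject to the barrier in 3.

The idea of using local integrals of a Gaussian path instead of point values is known for Brownian motion. It gives order $3/2$ for the time integral of geometric Brownian motion in Lapeyre and Temam [11], and it underlies the polynomial approximations of Foster, Lyons and Oberhauser [7]. These correspond to $d=1$ and $\nu=1/2$. Our upper bound combines that idea with an Aubin–Nitsche type duality argument in each Wiener chaos. The lower bound uses a matricisation and the classical virial identity.

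Section 2 relates tensor ranks to sums of exponentials. Section 3 contains the construction and the matching lower bound. Section 4 compares the result with quadrature and with other tensor formats. Constants $c,C>0$ depend only on $D$, $m$, $\Gamma_\gamma$, $a$, $b$, $\nu$, unless stated otherwise.

## 2 Tensor formats

### 2.1 The canonical tensor format

**Definition 2.1** (Canonical Rank). *The rank of $\boldsymbol\eta\in\big(\bigotimes_{k=1}^K\mathbb R^{2p_k+1}\big)\otimes\mathbb R^M$ is the least number of elementary tensors with sum $\boldsymbol\eta$.*

**Remark 2.2** (Conversion). A tensor of rank at most $R$ has tensor train and hierarchical representations with all ranks at most $R$, see [6, Section 2.4]. We always take $l$ as the last mode of the train, or as a leaf of the dimension tree. In each of the three formats, ranks at most $R$ then force the matrix $(\eta_l^{(\boldsymbol\iota)})_{\boldsymbol\iota,l}$ to have rank at most $R$.

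### 2.2 Exponentials as elementary tensors

Let $G$ be the Hilbert space spanned by the $\theta_k$. For $u\in G$ put
$$E(u)=\bigoplus_{n\ge0}\frac{u^{\otimes n}}{\sqrt{n!}},\qquad\text{so that}\qquad\langle E(u),E(v)\rangle=e^{\langle u,v\rangle}.$$
The Wiener–Itô isometry identifies $E(u)$ with the random variable $\exp(u-\frac12\|u\|^2)$, see [10]. In particular $E(0)=1$ and $\kappa(x)=m(x)E(g(x))$.

Let $P$ map a random variable to its normalised Hermite coefficients in $\theta_1,\dots,\theta_K$ with $\iota_k\le 2p_k$. Then $P$ is a contraction, and
$$(PE(u))^{(\boldsymbol\iota)}=\prod_{k=1}^K\frac{\langle u,\theta_k\rangle^{\iota_k}}{\sqrt{\iota_k!}} \tag{3}$$
is an elementary tensor. All of this remains true for $u$ in a larger Hilbert space $G'\supset G$.

Put $d\mu=m^2dx$ on $D$ and $\phi_l=\kappa_l/m$. The $\phi_l$ are the $L^2(\mu)$-orthonormal eigenfunctions of the kernel $e^{\Gamma_\gamma}-1$. Define
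$$Y_l=\int_D\phi_l\,(E(g)-1)\,d\mu .$$
Then
$$\boldsymbol\xi_l=PY_l,\qquad\langle Y_l,Y_{l'}\rangle=\lambda_l\delta_{ll'},\qquad\phi_l(x)=\lambda_l^{-1}\langle E(g(x))-1,Y_l\rangle. \tag{4}$$

**Lemma 2.3.** *Let $Z_1,\dots,Z_M\in\operatorname{span}\{1,E(u_1),\dots,E(u_R)\}$ with $u_j\in G'$. Then $\boldsymbol\eta_l=PZ_l$ defines a tensor of rank at most $R+1$, and*
$$\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\le\sum_{l\le M}\|Y_l-Z_l\|^2 .$$
*Moreover, $e_R(M)^2\ge\sum_{R<l\le M}\lambda_l$.*

*Proof.* The first assertion follows from (3) and (4). As $K$ and all $p_k$ tend to infinity, the Gram matrix of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ tends to $\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. The second assertion therefore follows from the Eckart–Young theorem. ∎

## 3 Low rank approximation of $\boldsymbol\xi$

### 3.1 Error estimation

Let Assumption 2 hold and let $0<h\le1$. Choose a maximal $h$-separated set $\{y_i\}\subset D$. Let $A_i\subset D$ be its Voronoi cells and let $B_i$ be the closed ball of radius $h$ about $y_i$. Then $A_i\subset B_i$ and $|A_i|\ge ch^d$. There are at most $Ch^{-d}$ cells, and the balls have bounded overlap.

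Let $\Pi_i^r$ be the $L^2(A_i,\mu)$-orthogonal projection onto polynomials of degree at most $r$. We regard its values as polynomials on $B_i$. Let $\Pi^r$ be the resulting piecewise projection on $D$. Fix the parameters
$$q=\lceil s\rceil,\qquad\beta=\min\{\nu,\tfrac12\},\qquad J=\lceil(s+\nu)/\beta\rceil .$$

In each $B_i$ take a scaled copy $\{x_{ij}\}_j$ of a fixed set that is unisolvent for polynomials of degree $2qJ$. Let $L_{ij}$ be the Lagrange basis. Our approximation is
$$\eta_l^{(\boldsymbol\iota)}=\sum_{i,j}w_{ijl}\Bigg[\prod_{k=1}^K\frac{\big(\sqrt{\lambda_k'}\,(\Pi_i^{2q}\gamma_k)(x_{ij})\big)^{\iota_k}}{\sqrt{\iota_k!}}-\delta_{0\boldsymbol\iota}\Bigg],\qquad w_{ijl}=\int_{A_i}m\,\kappa_l\,L_{ij}\,dx. \tag{5}$$
Its rank is at most $C_0h^{-d}$ for a constant $C_0$. The essential difference from a quadrature formula is that $\gamma_k$ is projected before it is evaluated.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $R\ge C_0$, and put $h=(C_0/R)^{1/d}$. Then the tensor (5) has rank at most $R$. For all $K$, $\boldsymbol p$ and $M$ it satisfies*
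$$\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\le C\min\Bigg\{R^{-2\nu/d},\ \ R^{-1-4\nu/d}\Big(M+\frac1R\sum_{l=1}^M\frac1{\lambda_l}\Big)\Bigg\}. \tag{6}$$

For a Hilbert space valued function $F$ on $\mathbb R^d$ write
$$[F]=\sup_{\|v\|\le1}\|\langle F(\cdot),v\rangle\|_{H^s(\mathbb R^d)} .$$

**Lemma 3.2.** *(a) The functions $g$ and $\phi_l$ have extensions to $\mathbb R^d$ with $[g^{\otimes n}]\le C^n$ for $n\ge1$ and $\|\phi_l\|_{H^s}\le C\lambda_l^{-1/2}$.*

*(b) For $r\in\{q,2q\}$,*
$$\sup_i\sup_{B_i}\|F-\Pi_i^rF\|\le Ch^\nu[F],\qquad\sup_{\|v\|\le1}\|\langle F-\Pi^rF,v\rangle\|_{L^2(\mu)}\le Ch^s[F].$$

*(c) Every $v\in H^s(\mathbb R^d)$ satisfies $\|v\|_{L^\infty(D)}\le C\big(h^{-d/2}\|v\|_{L^2(D)}+h^\nu\|v\|_{H^s}\big)$.*

*Proof.* (a) One of $\zeta'$ and $\zeta-\zeta'$ has modulus at least $|\zeta|/2$. Hence $\varrho*\varrho\le C\varrho$, and by induction
$$\varrho^{*n}\le C^n\varrho. \tag{7}$$
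Write $k_\nu(x,y)=\langle\psi(x),\psi(y)\rangle$ with a Hilbert space valued function $\psi$ on $\mathbb R^d$. The functions $\langle\psi^{\otimes n},v\rangle$ form the reproducing kernel space of $k_\nu^n$. The squared norm of $u$ in that space is $(2\pi)^{-2d}\int|\hat u|^2/\varrho^{*n}$. So (7) gives $[\psi^{\otimes n}]\le C^n$.

By Assumption 2, the map $\psi(x)\mapsto g(x)$, $x\in D$, extends to a linear contraction $T$. The extension $g=T\psi$ satisfies $[g^{\otimes n}]\le[\psi^{\otimes n}]$. The last identity in (4) now extends $\phi_l$, with
$$\|\phi_l\|_{H^s}\le\lambda_l^{-1}\|Y_l\|\sum_{n\ge1}\frac{C^n}{\sqrt{n!}}\le C\lambda_l^{-1/2}.$$

(b) Let $Q$ range over polynomials of bounded degree. By compactness, the relative measure of $\{|Q|<\varepsilon\|Q\|_{L^\infty(B_i)}\}$ in $B_i$ tends to zero with $\varepsilon$, uniformly in $Q$. Since $|A_i|\ge c|B_i|$, it follows that
$$\|Q\|_{L^\infty(B_i)}\le Ch^{-d/2}\|Q\|_{L^2(A_i)}. \tag{8}$$
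Thus $\Pi_i^r:L^\infty(A_i)\to L^\infty(B_i)$ is uniformly bounded. The Bramble–Hilbert lemma for real orders [3] and Sobolev's embedding give, for scalar $v$,
$$\|v-\Pi_i^rv\|_{L^\infty(B_i)}\le Ch^\nu|v|_{H^s(B_i)} .$$
Squaring, multiplying by $\mu(A_i)\le Ch^d$ and summing over $i$ gives $\|v-\Pi^rv\|_{L^2(\mu)}\le Ch^s\|v\|_{H^s}$. Apply both estimates to the scalar components $\langle F,\cdot\rangle$.

(c) Split $v=\Pi^qv+(v-\Pi^qv)$ and use (8) and (b). ∎

*Proof of Theorem 3.1.* Put $\Pi=\Pi^{2q}$, $\hat g=\Pi g$, $\delta=g-\hat g$, and $\hat Y_l=\int\phi_l(E(\hat g)-1)\,d\mu$. By Lemma 3.2, $g$ and $\hat g$ are uniformly bounded and $\|\delta(x)\|\le Ch^\nu$.

*Step 1: a duality estimate.* For every Hilbert space $H$ and every $F\in L^2(\mu;H)$ we claim that
$$\Big\|\int\delta\otimes F\,d\mu\Big\|\le Ch^s\,\|F-\Pi F\|_{L^2(\mu;H)}. \tag{9}$$
Let $F_j$ be the components of $F$ in an orthonormal basis of $H$. Since $\Pi\delta=0$, we have $\int\delta F_j\,d\mu=\int\delta\,(F_j-\Pi F_j)\,d\mu$. By the second estimate in Lemma 3.2(b), the norm of this vector is at most $Ch^s\|F_j-\Pi F_j\|_{L^2(\mu)}$. Summing the squares proves (9).

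*Step 2: the projection error.* Expand $\phi_l\,\big(g^{\otimes n}-(g-\delta)^{\otimes n}\big)$. Up to signs and permutations of the factors, each of the $2^n-1$ terms has the form $\delta\otimes F$ with
$$F=\phi_l\,\delta^{\otimes(j-1)}\otimes g^{\otimes(n-j)},\qquad1\le j\le n .$$
If $j\ge2$, then $\|F-\Pi F\|_{L^2(\mu)}\le\|F\|_{L^2(\mu)}\le C^nh^\nu$.

If $j=1$, put $W=g^{\otimes(n-1)}$. The product $(\Pi^q\phi_l)(\Pi^qW)$ is a piecewise polynomial of degree at most $2q$. Therefore
$$\begin{aligned}\|F-\Pi F\|_{L^2(\mu)}&\le\|\phi_l\,(W-\Pi^qW)\|_{L^2(\mu)}+\|(\phi_l-\Pi^q\phi_l)\,\Pi^qW\|_{L^2(\mu)}\\&\le C^n\big(h^\nu+h^s\lambda_l^{-1/2}\big).\end{aligned}$$
For $n=1$ we have $W=1$ and the first term vanishes. Applying (9) and summing over $n$ with the weights $1/n!$ gives
$$\|Y_l-\hat Y_l\|^2\le Ch^{2s}\big(h^{2\nu}+h^{2s}\lambda_l^{-1}\big). \tag{10}$$
We also have $\|E(g)-E(\hat g)\|\le Ch^\nu$ pointwise. Bessel's inequality then gives
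$$\sum_l\|Y_l-\hat Y_l\|^2\le Ch^{2\nu}. \tag{11}$$

*Step 3: the interpolation error.* Write $g_i=\Pi_i^{2q}g$ and $\Delta(x)=g_i(x)-g_i(y_i)$. Since $[g]\le C$, the function $g$ is Hölder continuous with exponent $\beta$. With Lemma 3.2(b) this gives $\|\Delta\|\le Ch^\beta$ on $B_i$.

Expand the tensor powers in $E(g_i(y_i)+\Delta(x))$. The terms with fewer than $J$ factors $\Delta$ add up to a polynomial in $x$ of degree at most $2qJ$. The other terms have total norm at most
$$h^{\beta J}\sum_n\frac{C^n}{\sqrt{n!}}\le Ch^{s+\nu}.$$
The Lebesgue constant of the nodes does not depend on $h$. Hence
$$\Big\|E(g_i(x))-\sum_jL_{ij}(x)\,E(g_i(x_{ij}))\Big\|\le Ch^{s+\nu}\qquad(x\in B_i).$$
Put $Z_l=\sum_{i,j}w_{ijl}\,\big(E(g_i(x_{ij}))-1\big)$. Since $\sum_jL_{ij}=1$, Bessel's inequality yields
$$\sum_l\|\hat Y_l-Z_l\|^2\le Ch^{2s+2\nu}. \tag{12}$$

By (3), $PZ_l$ is the tensor (5). Now (6) follows from Lemma 2.3 and (10)–(12), because $2s+2\nu=d+4\nu$ and $4s=2d+4\nu$. ∎

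**Remark 3.3.**

1. The projections and nodes do not depend on $K$, $\boldsymbol p$ or $M$. We have not tried to minimise the number of nodes per cell.
2. Like (2), the theorem concerns the coefficient tensor. It makes no assertion about the definiteness of the approximate stiffness matrix.

### 3.2 Matérn covariance

In this subsection $\Gamma_\gamma=k_\nu$.

**Theorem 3.4.** *Let Assumption 1 hold with $\Gamma_\gamma=k_\nu$. For all $R\ge M\ge1$,*
$$c\,M\,R^{-1-4\nu/d}\ \le\ e_R(M)^2\ \le\ C\,M\,R^{-1-4\nu/d}\Big(1+\frac{M^{1+2\nu/d}}{R}\Big). \tag{13}$$
*More precisely, every tensor $\boldsymbol\eta$ of rank at most $R$ satisfies $\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\ge cMR^{-1-4\nu/d}$ as soon as $K\ge CR$ and $\min_kp_k\ge C$.*

We first collect some spectral facts. Let $\sigma^2=\int\varrho$. The kernel $e^{k_\nu}-1$ has the spectral density
$$\tilde\varrho=\sum_{n\ge1}\frac{\varrho^{*n}}{n!},$$
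and $\varrho\le\tilde\varrho\le C\varrho$ by (7).

Split a convolution integral into the regions $|\zeta'|\le|\zeta-\zeta'|$ and $|\zeta'|>|\zeta-\zeta'|$. Dominated convergence and induction show that $\varrho^{*n}(\zeta)/\varrho(\zeta)\to n\sigma^{2(n-1)}$ as $|\zeta|\to\infty$. By (7) we may sum over $n$, and so $\tilde\varrho(\zeta)\sim e^{\sigma^2}b\,|\zeta|^{-2s}$.

We use the following case of Widom's theorem [13]. Let $W\ge0$ be bounded and Riemann integrable, with bounded support and positive integral. Let $k$ be a stationary kernel whose spectral density is continuous, positive and asymptotic to $b'|\zeta|^{-2s}$. Then the eigenvalues $\tau_l$ of the kernel $W(x)^{1/2}k(x,y)W(y)^{1/2}$ satisfy
$$\tau_l\sim(2\pi)^d\,b'\Big(\frac{V_d\int W^{d/(2s)}}{(2\pi)^d\,l}\Big)^{2s/d}, \tag{14}$$
where $V_d$ is the volume of the unit ball. Taking $W=1_D$ and $W=m^21_D$ gives $\lambda_l'\asymp\lambda_l\asymp l^{-2s/d}$.

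Both spectral densities are positive, so both eigenfunction systems are complete. Both reproducing kernel spaces on $D$ coincide with $H^s(D):=H^s(\mathbb R^d)|_D$, equipped with the quotient norm. Thus
$$\|v\|_{H^s(D)}^2\asymp\sum_kk^{2s/d}\langle v,\gamma_k\rangle^2\asymp\sum_ll^{2s/d}\langle v,\phi_l\rangle_\mu^2. \tag{15}$$

**Lemma 3.5.** *For $x\in D$ we have $\sum_{k\le N}\gamma_k(x)^2\le CN$ for all $N$, and $\sum_{k\le N}\gamma_k(x)^2\ge cN$ for all $N\ge C$. The same holds for the $\phi_l$.*

*Proof.* Use Lemma 3.2(c) with $h=N^{-1/d}$, together with (15). If $v\in\operatorname{span}\{\gamma_1,\dots,\gamma_N\}$, we obtain $\|v\|_\infty\le C\sqrt N\|v\|_{L^2}$. This is the upper bound. If $v$ is orthogonal to this span, we obtain $\|v\|_\infty\le Ch^\nu\|v\|_{H^s(D)}$.

Let $v$ be a smooth bump function of radius $Lh\le1$ with $v(x)=1$. Then $\|v\|_{H^s}\le C(Lh)^{-\nu}$ and $\|v\|_{L^2}\le C(Lh)^{d/2}$. For a sufficiently large constant $L$, the projection of $v$ onto the span therefore has a value of at least $1/2$ at $x$. The Cauchy–Schwarz inequality gives the lower bound. The proof for the $\phi_l$ is the same. ∎

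The next lemma shows that high eigenfunctions cannot concentrate in an interior ball.

**Lemma 3.6.** *For every closed ball $B\subset\operatorname{int}D$ we have $\liminf_{j\to\infty}\int_{D\setminus B}\gamma_j^2\,dx>0$.*

*Proof.* Let $\mathcal C$ be convolution with $k_\nu$ on $\mathbb R^d$. The norm
$$\|v\|_*^2=\langle\mathcal Cv,v\rangle=\int\varrho\,|\hat v|^2$$
is equivalent to that of $H^{-s}$. We use two standard facts [9, Section 18.1]. A pseudodifferential operator of order $t$ maps $H^r$ boundedly into $H^{r-t}$. The commutator of scalar operators of orders $t$ and $t'$ has order $t+t'-1$.

Extend $v_j=\gamma_j/\sqrt{\lambda_j'}$ by zero. The $v_j$ are orthonormal for $\|\cdot\|_*$ and supported in $D$. By Rellich's theorem, $v_j\to0$ in $H^{-s-1}$.

Suppose that $\int_{D\setminus B}\gamma_j^2\to0$ along a subsequence. Choose $\chi\in C_c^\infty(\operatorname{int}D)$ with $0\le\chi\le1$ and $\chi=1$ on $B$, and put $\psi=1-\chi$. Since $\mathcal Cv_j=\lambda_j'v_j$ on $D$,
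$$\|\psi v_j\|_*^2=\int_D\psi^2\gamma_j^2\,dx+\langle[\mathcal C,\psi]v_j,\psi v_j\rangle\longrightarrow0 .$$
Here we used that $[\mathcal C,\psi]$ maps $H^{-s-1}$ into $H^s$. Consequently $z_j=\chi v_j$ satisfies
$$\|z_j-v_j\|_*\to0,\qquad\|z_j\|_*\to1,\qquad\|z_j\|_{H^{-s-1}}\to0 .$$

Choose a vector field $X\in C_c^\infty(\operatorname{int}D;\mathbb R^d)$ with $X(x)=x$ near $\operatorname{supp}\chi$. The operator $\mathcal L=X\cdot\nabla+\frac12\operatorname{div}X$ is skew-symmetric. Since $\mathcal Cv_j\in H^{2s}\subset H^1$, the function $v_j$ is locally $H^1$ in $\operatorname{int}D$. The eigenvalue equation gives the virial identity
$$\langle[\mathcal C,\mathcal L]v_j,v_j\rangle=2\langle\mathcal Cv_j,\mathcal Lv_j\rangle=2\lambda_j'\langle v_j,\mathcal Lv_j\rangle=0 .$$
The commutator maps $H^{-s}$ boundedly into $H^s$. Hence $\langle[\mathcal C,\mathcal L]z_j,z_j\rangle\to0$.

On the other hand, $\mathcal Lz_j=x\cdot\nabla z_j+\frac d2z_j$. Integration by parts in $\zeta$ yields
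$$\langle[\mathcal C,\mathcal L]z_j,z_j\rangle=\int(\zeta\cdot\nabla\varrho)\,|\hat z_j|^2=-2s\|z_j\|_*^2+2sa^2\int\frac{\varrho\,|\hat z_j|^2}{a^2+|\zeta|^2}\longrightarrow-2s .$$
This is a contradiction. ∎

*Proof of Theorem 3.4.* We have $\sum_{l\le M}\lambda_l^{-1}\le CM^{2+2\nu/d}$, so the upper bound follows from Theorem 3.1. For $R<C_0$ take $\boldsymbol\eta=0$.

For the lower bound, choose concentric closed balls $B'\subset\operatorname{int}B$ and $B\subset\operatorname{int}D$ such that $\phi_1$ has no zero in $B'$. By Lemma 3.5, for every $M\ge1$,
$$\sum_{l\le M}\phi_l^2\ge cM\ \text{ on }B',\qquad\sum_{l\le M}\phi_l^2\le CM\ \text{ on }D. \tag{16}$$
Fix $\chi\in C_c^\infty(\operatorname{int}B)$ with $0\le\chi\le1$ and $\chi=1$ on $B'$. For $w\in C(D)$ define
$$T_w(j,k,l)=\int_Dw\,\phi_l\,\gamma_j\,\gamma_k\,dx,\qquad l\le M .$$
Regard $T_w$ as a matrix with row index $j$ and column index $(k,l)$. Bessel's inequality and (16) bound its spectral norm:
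$$\|T_w\|_2^2\le CM\|w\|_\infty^2. \tag{17}$$

*Step 1: the entries with $j\ne k$ are large.* Let $\pi_j=\gamma_j^2\,dx$, a probability measure on $D$. By Parseval's identity, $\sum_{k\ne j}T_{\chi^2}(j,k,l)^2$ is the variance of $\chi^2\phi_l$ under $\pi_j$. Writing the variance as a double integral shows that it is at least
$$\pi_j(D\setminus B)\int_{B'}\phi_l^2\,d\pi_j .$$
Lemmas 3.5 and 3.6 and (16) therefore give, for all $n\ge C$,
$$\sum_{j\le n}\sum_{k\ne j}\sum_{l\le M}T_{\chi^2}(j,k,l)^2\ge c_1Mn. \tag{18}$$

*Step 2: the indices $k$ can be truncated.* The inequality
$$\sum_{k>N}\langle v,\gamma_k\rangle^2\le CN^{-2t/d}\|v\|_{H^t(\mathbb R^d)}^2$$
holds for $t=0$, and by (15) for $t=s$. By interpolation it holds for $t=1/2$. Interpolation also gives $\|\chi\gamma_j\|_{H^{1/2}}^2\le Cj^{1/d}$ and $\|\chi\phi_l\|_{H^{1/2}}^2\le Cl^{1/d}$.

Let $n\ge M$. Apply the product rule for differences in the Slobodeckij norm of $H^{1/2}$, and use the pointwise upper bounds of Lemma 3.5. This gives
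$$\sum_{j\le n}\sum_{l\le M}\|(\chi\phi_l)(\chi\gamma_j)\|_{H^{1/2}}^2\le CM\sum_{j\le n}j^{1/d}+Cn\sum_{l\le M}l^{1/d}\le CMn^{1+1/d}.$$
So the terms with $k>N$ contribute at most $CMn(n/N)^{1/d}$ to (18). Take $N=Ln$ with a sufficiently large fixed integer $L$. For $n\ge\max\{M,C\}$ we obtain
$$\sum_{\substack{j,k\le N\\ j\ne k}}\ \sum_{l\le M}T_{\chi^2}(j,k,l)^2\ge c_2MN. \tag{19}$$

*Step 3: a polynomial weight and a cut.* For $x\ne y$ we have
$$\sum_k\lambda_k'(\gamma_k(x)-\gamma_k(y))^2=2\sigma^2-2k_\nu(x,y)>0 ,$$
so the $\gamma_k$ separate the points of $D$. By the Stone–Weierstrass theorem, $\chi^2$ is a uniform limit of functions
$$w=m^2\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}\prod_{k\le n_0}\frac{(\sqrt{\lambda_k'}\,\gamma_k)^{\alpha_k}}{\sqrt{\alpha_k!}},$$
where the sum is finite.

By (17), the first $N$ rows of $T_{w-\chi^2}$ have squared Frobenius norm at most $CMN\|w-\chi^2\|_\infty^2$. We can thus fix one such $w$, independent of $M$ and $N$, for which (19) holds with constant $c_2/2$. Deleting the entries with $j\le n_0$ or $k\le n_0$ costs at most $Cn_0M$, by (17) and the symmetry in $j,k$.

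Now average over all partitions $\{n_0+1,\dots,N\}=I\,\dot\cup\,I'$. For $n\ge\max\{M,C\}$, one of them gives a matrix
$$A=\big(T_w(j,k,l)\big)_{j\in I,\ (k,l)\in I'\times\{1,\dots,M\}}$$
with $\|A\|_F^2\ge c_3MN$ and $\|A\|_2^2\le C_3M$. Choose $n=C_4R$ with a sufficiently large fixed integer $C_4$. This is allowed because $R\ge M$. By the Eckart–Young theorem, every matrix $A'$ of rank at most $R$ satisfies
$$\|A-A'\|_F^2\ge c_3MN-C_3MR\ge\tfrac12c_3MN. \tag{20}$$

*Step 4: matricisation.* Let $K\ge N$, and let the degrees be at least one and large enough to contain all $\boldsymbol\alpha$ occurring in $w$. With the unit multi-indices $\boldsymbol e_j$, define
$$(\Lambda\boldsymbol\eta)_{j,(k,l)}=\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}\,\eta_l^{(\boldsymbol\alpha+\boldsymbol e_j+\boldsymbol e_k)},\qquad j\in I,\ k\in I' .$$
Different triples $(\boldsymbol\alpha,j,k)$ give different multi-indices. Hence $\|\Lambda\boldsymbol\eta\|_F^2\le\big(\sum c_{\boldsymbol\alpha}^2\big)\|\boldsymbol\eta\|_F^2$.

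The sets $\{1,\dots,n_0\}$, $I$ and $I'$ are disjoint, so $\Lambda$ maps elementary tensors to matrices of rank at most one. Finally, (1) and $m\kappa_l=m^2\phi_l$ give
$$(\Lambda\boldsymbol\xi)_{j,(k,l)}=\sqrt{\lambda_j'\lambda_k'}\;A_{j,(k,l)} .$$
Rescaling rows and columns does not change the rank. If $\operatorname{rank}\boldsymbol\eta\le R$, then (20) yields
$$\|\boldsymbol\xi-\boldsymbol\eta\|_F^2\ge c\,(\lambda_N')^2MN\ge cMN^{1-4s/d}\ge cMR^{-1-4\nu/d}.\qquad∎$$

**Remark 3.7.** The two sides of (13) agree up to constants for $R\ge M^{1+2\nu/d}$. For $M\le R\ll M^{1+2\nu/d}$ they do not, and we leave the exact order in that range open.

## 4 Comparison with other approximations

### 4.1 Quadrature rules

Every quadrature rule applied to (1) produces $\boldsymbol\eta_l=PZ_l$ with
$$Z_l\in\operatorname{span}\{1,\kappa(x_1),\dots,\kappa(x_R)\},$$
and the right-hand side of (2) equals $\sum_{l\le M}\|Y_l-Z_l\|^2$. Let $q_R(M)^2$ be the infimum of this sum over all nodes in $D$ and all such $Z_l$. This allows separate, arbitrary weights for each $l$.

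The following bound is due to [1], building on [8]. We include the short proof because the bound is needed in Section 4.2.

**Proposition 4.1.** *Let $F$ be a continuous Hilbert space valued function on $D$ or on a cube. Write $F=\sum_lF_l\,e_l(\cdot)$ with $L^2$-orthonormal functions $e_l$ and orthogonal vectors $F_l$, where $\tau_l=\|F_l\|^2$ is nonincreasing. For $0\le r\le R$ and $M\le\infty$ there are points $x_1,\dots,x_R$ with*
$$\sum_{l\le M}\operatorname{dist}\big(F_l,\operatorname{span}_jF(x_j)\big)^2\le\frac{\min\{M,R+1\}}{R+1-r}\sum_{l>r}\tau_l .$$

*Proof.* Let $S_R$ be the $R$-th elementary symmetric function of the $\tau_l$, and let $S_R^{(l)}$ be the same with $\tau_l$ omitted. If $S_R=0$, the values of $F$ span a space of dimension less than $R$ and the claim is trivial.

Otherwise, use the Cauchy–Binet formula. The Gram determinant of $F(x_1),\dots,F(x_R)$ has integral $R!\,S_R$ over all node sets. That of $F_l,F(x_1),\dots,F(x_R)$ has integral $R!\,\tau_lS_R^{(l)}$. The quotient of the two determinants is the squared distance in question. Its mean, weighted by the first determinant, is therefore $\tau_lS_R^{(l)}/S_R$.

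Each of these means is at most $S_{R+1}/S_R$, and their sum over all $l$ is $(R+1)S_{R+1}/S_R$. Every set of $R+1$ indices contains at least $R+1-r$ indices larger than $r$. Hence $(R+1-r)S_{R+1}\le S_R\sum_{l>r}\tau_l$. ∎

The next lower bound follows from the classical bump function argument, see [12].

**Proposition 4.2.** *Let Assumption 1 hold with $\Gamma_\gamma=k_\nu$. For all $R,M\ge1$,*
$$cR^{-1-2\nu/d}\le q_R(M)^2\le CMR^{-1-2\nu/d}.$$

*Proof.* For the upper bound, apply Proposition 4.1 to $F=\kappa-m$ with $r=\lfloor R/2\rfloor$.

For the lower bound, let $B'$ be a ball in $\operatorname{int}D$ whose closure contains no zero of $\phi_1$. Place $2R$ disjoint balls of radius $h=cR^{-1/d}$ in $B'$. At least $R$ of them contain no node. Let $v$ be the sum of scaled copies of a fixed nonnegative bump function on these balls. Then $\|v\|_{H^s}\le Ch^{-s}$ and $|\int\phi_1v\,d\mu|\ge c$.

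By (15), $v=\langle g,u\rangle$ on $D$ for some $u\in G$ with $\|u\|\le Ch^{-s}$. Since $v$ vanishes at the nodes, $\langle Y_1-Z_1,u\rangle=\int\phi_1v\,d\mu$. Hence $\|Y_1-Z_1\|\ge ch^s$. ∎

Thus, for Matérn fields and fixed $M$, accuracy $\varepsilon$ uniformly in $K$ and $\boldsymbol p$ requires a rank of order $\varepsilon^{-2d/(d+2\nu)}$ with the best quadrature. The optimal rank, attained by (5), has order $\varepsilon^{-2d/(d+4\nu)}$. For the exponential covariance in the plane, these orders are $\varepsilon^{-4/3}$ and $\varepsilon^{-1}$.

### 4.2 Other tensor formats

When $M$ is unrestricted, Lemma 2.3 shows that the Karhunen–Loève tail of $\kappa$ is a lower bound for the squared error. No gain in the exponent is then possible. The canonical format nevertheless attains this bound asymptotically, including the constant.

**Theorem 4.3.** *Let Assumption 1 hold with $\Gamma_\gamma=k_\nu$, and put $I_m=\int_Dm^{d/s}dx$. As $R\to\infty$,*
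$$e_R(\infty)^2\ \sim\ \sum_{l>R}\lambda_l\ \sim\ \frac{d\,V_d\,b\,e^{\sigma^2}}{2\nu}\,I_m\Big(\frac{V_d\,I_m}{(2\pi)^dR}\Big)^{2\nu/d}. \tag{21}$$

*Proof.* The second relation follows from (14), and Lemma 2.3 gives the lower bound for $e_R(\infty)$. It remains to prove the upper bound. Put $c_*=dV_d\,b\,e^{\sigma^2}/(2\nu)$ and fix $0<\varepsilon<1$. In Steps 1 and 2 the implied constants may depend on $\varepsilon$ and on the cube under consideration.

*Step 1: truncating the exponent.* Embed $G$ into the spectral space $G'$ of the stationary field on $\mathbb R^d$, so that $g(x)$ becomes the function $e^{i\zeta\cdot x}\in L^2(\varrho\,d\zeta)$. Let $g_N(x)$ be its restriction to $|\zeta|\le N$. Put $\sigma_N^2=\int_{|\zeta|\le N}\varrho$ and $F(x)=E(g_N(x))$. Then
$$\|E(g(x))-F(x)\|^2=e^{\sigma^2}-e^{\sigma_N^2}\sim c_*N^{-2\nu}. \tag{22}$$

The function $F$ is stationary with spectral measure $\sum_{n\ge0}(\varrho1_{|\zeta|\le N})^{*n}/n!$. Suppose that a sum of $n$ vectors of length at most $N$ is longer than $(1+\varepsilon)N$. Then at least two of the vectors have length at least $\varepsilon N/n$. The spectral mass outside the ball of radius $(1+\varepsilon)N$ is therefore at most
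$$\sum_{n\ge2}\frac1{n!}\binom n2\sigma^{2(n-2)}\,C\Big(\frac{\varepsilon N}n\Big)^{-4\nu}=O(N^{-4\nu}). \tag{23}$$

*Step 2: approximation on a cube $Q$.* Let $F'$ be the spectral part of $F$ inside that ball. Let $Q'$ be the concentric cube with $1+\varepsilon$ times the side length of $Q$. Choose $\chi\in C_c^\infty(\operatorname{int}Q')$ with $\chi=1$ on $Q$, and expand $\chi F'$ in a Fourier series on $Q'$.

The coefficient at frequency $\zeta'$ has squared norm at most
$$C\sup_{|\zeta|\le(1+\varepsilon)N}|\hat\chi(\zeta'-\zeta)|^2 .$$
Hence the frequencies with $|\zeta'|>(1+2\varepsilon)N$ contribute less than any power of $1/N$. The number of remaining frequencies is
$$r\sim(1+\varepsilon)^d(1+2\varepsilon)^d\,|Q|\,V_d\,N^d/(2\pi)^d .$$
Their coefficients occur in conjugate pairs, so the partial sum takes values in a real space of dimension at most $r$. Together with (23), this shows that the numbers $\tau_l$ of $F$ on $Q$ satisfy $\sum_{l>r}\tau_l=O(N^{-4\nu})$.

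Apply Proposition 4.1 with $M=\infty$ and $\lceil(1+\varepsilon)r\rceil$ points. It gives a space $U_Q$, spanned by that many exponentials $E(g_N(x_j))$, with $\int_Q\operatorname{dist}(F,U_Q)^2\,dx=O(N^{-4\nu})$. By (22) and the triangle inequality,
$$\int_Q\operatorname{dist}(E(g(x)),U_Q)^2\,dx\le(1+o(1))\,c_*|Q|\,N^{-2\nu}. \tag{24}$$

*Step 3: assembling the cubes.* The function $m^{d/s}1_D$ is Riemann integrable. So we can cover $D$ by finitely many cubes $Q_i$, each meeting $D$, such that $m_i=\max_{Q_i\cap D}m$ satisfies
$$\sum_i|Q_i|\,m_i^{d/s}\le(1+\varepsilon)I_m .$$
On $Q_i$ use (24) with the cutoff $Nm_i^{1/s}$. Let $U$ be the sum of the spaces $U_{Q_i}$ and the constants. For large $N$, it is spanned by at most
$$(1+C\varepsilon)\,V_d\,I_m\,N^d/(2\pi)^d$$
exponentials. Since $2-2\nu/s=d/s$, Bessel's inequality gives
$$\sum_l\operatorname{dist}(Y_l,U)^2\le\int_D\operatorname{dist}(E(g),U)^2\,d\mu\le(1+o(1))(1+\varepsilon)\,c_*I_mN^{-2\nu}.$$
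Apply Lemma 2.3 and express $N$ in terms of the rank. Letting first $R\to\infty$ and then $\varepsilon\to0$ proves (21). ∎

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, define the analogue of $e_R(\infty)$ for the tensor train format with $l$ as last mode, or for the hierarchical format with arbitrary dimension trees, with all ranks at most $R$. Its square also has the asymptotics (21).*

*Proof.* By Remark 2.2 and the proof of Lemma 2.3, this square lies between $\sum_{l>R}\lambda_l$ and $e_R(\infty)^2$. ∎

For Matérn fields and unrestricted $M$, the three formats compared numerically in [6] therefore need asymptotically the same maximal rank for a given accuracy.

## References

[1] A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. *Proceedings of ICML*, 2020. arXiv:2002.09677.

[2] S. Dolgov, B. N. Khoromskij, A. Litvinenko, and H. G. Matthies. Polynomial chaos expansion of random coefficients and the solution of stochastic partial differential equations in the tensor train format. *SIAM/ASA J. Uncertain. Quantif.*, 3:1109–1135, 2015.

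[3] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

[4] M. Eigel, N. Farchmin, S. Heidenreich, and P. Trunschke. Efficient approximation of high-dimensional exponentials by tensor networks. arXiv:2105.09064, 2021.

[5] M. Eigel, M. Marschall, M. Pfeffer, and R. Schneider. Adaptive stochastic Galerkin FEM for lognormal coefficients in hierarchical tensor representations. *Numer. Math.*, 145:655–692, 2020.

[6] M. Espig, W. Hackbusch, A. Litvinenko, H. G. Matthies, and P. Wähnert. Efficient low-rank approximation of the stochastic Galerkin matrix in tensor formats. Preprint 28/2012, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2012.

[7] J. Foster, T. Lyons, and H. Oberhauser. An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.*, 58:1393–1421, 2020.

[8] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *Proceedings of SODA*, 2012.

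[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] B. Lapeyre and E. Temam. Competitive Monte Carlo methods for the pricing of Asian options. *J. Comput. Finance*, 5(1), 2001.

[12] K. Ritter. *Average-Case Analysis of Numerical Problems*. Lecture Notes in Mathematics 1733. Springer, 2000.

[13] H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 109:278–295, 1963.
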